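\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\allowdisplaybreaks

\begin{document}
\title{Minimax-Optimal Learning of Nash Equilibria\\ in Risk-Averse Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the Nash equilibrium of a strongly monotone game can be learned when agent $i$ minimizes the conditional value at risk (CVaR) of its cost at level $\alpha_i$ and draws one sample per episode. We propose a first-order algorithm whose joint action at every episode $t$ has mean squared error $\mathcal{O}\big(B^2m^{-2}\sum_i(1+\alpha_it)^{-1}\big)$, where $B$ bounds the gradients and $m$ is the monotonicity constant. A lower bound matches this rate up to a universal constant. The earlier guarantee for this problem is of order $T^{-1/2}$, holds for the time average, and requires separable costs with densities bounded above and below. Our result needs no separability, density or smoothness, and contains no logarithmic or dimension-dependent factor. The algorithm decides whether a new sample lies in the tail by noisy comparisons with a hierarchy of stored samples. We show that these comparisons reveal so little information that the stored samples remain reliable at the actions they helped to select.
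\end{abstract}

\section{Introduction}

Competition in markets and congestion in networks are commonly modeled as convex games. If such a game is strongly monotone, its Nash equilibrium is unique \cite{rosen}, and gradient play with unbiased noise approaches it with a mean squared error of order $1/t$.

When rare losses are serious, an agent may care more about the upper tail of its cost than about the mean. The conditional value at risk (CVaR) at level $\alpha$ expresses this preference by averaging the worst fraction $\alpha$ of the outcomes \cite{ru}. The boundary of this tail, the value at risk (VaR), is unknown and moves with the actions of all agents. Estimating it introduces a bias in the gradient, so the risk-neutral theory does not apply.

Wang, Shen, Zavlanos and Johansson \cite{wang24} studied this problem for agents that observe past actions and draw one sample per episode. Their algorithm re-estimates the VaR from all past samples. With $S_k(\alpha)=\sum_i\alpha_i^{-k}$ and confidence level $1-\gamma$, their Theorem~1 bounds $\frac1T\sum_{t\le T}\E\|x_t-x^*\|^2$ by
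\begin{equation}\label{eq:old}
\mathcal{O}\Big(T^{-1/2}\big(S_2(\alpha)+\sqrt{\ln(T/\gamma)}\,S_1(\alpha)\big)\Big).
\end{equation}
It assumes that the random part of each cost does not depend on the other agents' actions, and that the cost has a density bounded above and away from zero.

In this paper, we find the optimal rate in the same feedback model and remove both assumptions. We give an algorithm that satisfies
\[
\E\|x_t-x^*\|^2=\mathcal{O}\Big(\frac{B^2}{m^2}\sum_{i}\frac{1}{1+\alpha_it}\Big)
\]
at every episode $t$, with a universal hidden constant. Thus $T^{-1/2}$ improves to $T^{-1}$, $S_2(\alpha)$ improves to $S_1(\alpha)$, and the guarantee holds for the last iterate. We also give a high-probability version. Finally, we show that no algorithm has a smaller mean squared error, up to a constant, either at a given episode or on time average. This is true even in the smaller class of games considered in \cite{wang24}.

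The main difficulty is that $x_t$ depends on any samples that have already been used. Concentration bounds for a fixed action therefore need not hold at $x_t$. The VaR analysis in \cite{wang24} does not account for this dependence, and we do not rely on it. One can avoid the dependence by using only new batches and reducing their bias with randomized multilevel Monte Carlo \cite{giles,rhee,blanchet}. Levy et al.\ \cite{levy} do this for single-agent convex CVaR minimization and obtain the optimal complexity up to logarithmic factors; see also \cite{hu}. These factors arise because all levels contribute comparably to the product of variance and cost. We keep the multilevel structure, but give each level a pool of samples that is reused many times through noisy comparisons. The variances of the levels then decay geometrically, and the logarithms disappear.

The use of noise to make data reusable comes from adaptive data analysis \cite{dwork}. We use the mutual-information method of \cite{russo,xu} and the leave-one-out argument of Feldman and Steinke \cite{feldman}. Mechanisms of this kind were applied to gradient descent in \cite{fish}, with sample sizes that grow with the dimension. Our contribution is the multilevel comparison scheme and its analysis, in which the information revealed by a pool and the error of that pool bound each other.

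Other work on risk-averse multi-agent learning addresses different questions. The papers \cite{wang22,wang22m} bound regret under bandit feedback. The schemes of \cite{verbree} for CVaR-based variational inequalities converge asymptotically to a neighborhood of the solution, and \cite{siyi} gives neighborhood guarantees for cooperative zeroth-order CVaR minimization. The work \cite{horwitz} treats regularized preference games with finitely many responses and corrects the bias on a second time scale. To our knowledge, the optimal rate for general strongly monotone CVaR games has not been established before.

Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:game} states the problem and the assumptions. Section~\ref{sec:alg} presents the algorithm and its convergence rate, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

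\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Games}
There are $N$ agents. Agent $i$ chooses $x_i$ in a nonempty closed convex set $\X_i\subseteq\mathbb{R}^{d_i}$ and has a loss $C_i(x_i,x_{-i})$ that is convex in $x_i$. We write $\X=\prod_i\X_i$ and use the Euclidean norm. The set $\partial_iC_i(x)$ consists of all $p$ such that
\[
C_i(x_i',x_{-i})\ge C_i(x)+\langle p,x_i'-x_i\rangle\quad\forall x_i'\in\X_i.
\]
A point $x^*$ is a Nash equilibrium if $0\in\partial_iC_i(x^*)$ for all $i$. A game with differentiable losses is $m$-strongly monotone if, for all $x,x'\in\X$,
\[
\sum_i\langle\nabla_iC_i(x)-\nabla_iC_i(x'),x_i-x_i'\rangle\ge m\|x-x'\|^2.
\]

\subsection{CVaR and VaR}
For an integrable $Z$ and $\alpha\in(0,1]$, we use the representation \cite{ru}
\begin{equation}\label{eq:cvar}
\CVaR_\alpha[Z]=\inf_{\nu\in\mathbb{R}}\Big\{\nu+\frac1\alpha\E[Z-\nu]_+\Big\}.
\end{equation}
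It equals $\E Z$ for $\alpha=1$. For $\alpha<1$, we set $\VaR_\alpha[Z]=\min\{\nu:\Prob(Z>\nu)\le\alpha\}$.

\subsection{Mutual Information}
We write $I(\cdot\,;\cdot)$ for mutual information and $\KL$ for relative entropy, both in nats, and $\kl(p,p')$ for the relative entropy of two Bernoulli laws. Besides the chain rules and data processing, we need two standard facts \cite{pw}. First, if $X'$ has the law of $X$ and is independent of $S$, the Donsker--Varadhan inequality gives, for measurable $f\ge0$,
\begin{equation}\label{eq:dv}
\E f(X,S)\le I(X;S)+\ln\E e^{f(X',S)}.
\end{equation}
Second, for any family of laws $Q_W$ depending only on $W$,
\begin{equation}\label{eq:var}
I(X;O\mid W)\le\E\,\KL\big(P_{O\mid X,W}\,\|\,Q_W\big).
\end{equation}

\section{Risk-Averse Convex Games}\label{sec:game}

\subsection{Problem Formulation}
Agent $i$ has a random cost $J_i(x,\xi_i)$, where $\xi_i$ has a fixed unknown law, and a risk level $\alpha_i\in(0,1]$. Its loss is
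\[
C_i(x)=\CVaR_{\alpha_i}[J_i(x,\xi_i)].
\]

\begin{assumption}\label{as:cost}
Each $J_i$ is measurable, integrable in $\xi_i$ for every $x$, and convex in $x_i$. It has a measurable subgradient $\nabla_iJ_i$ with respect to $x_i$ such that $\|\nabla_iJ_i(x,\xi_i)\|\le B$.
\end{assumption}

The feedback model follows \cite{wang24}. At episode $t$, the agents play $x_t\in\X$ and then observe it. Each agent draws one sample of its own $\xi_i$, and can evaluate $J_i(x_t,\cdot)$ and $\nabla_iJ_i(x_t,\cdot)$ on any sample it has drawn. Samples are independent across episodes and agents. Dependence across agents is discussed after Theorem~\ref{th:main}.

\subsection{Strong Monotonicity Analysis}
We require monotonicity only of the risk-averse game itself, and only relative to its equilibrium.

\begin{assumption}\label{as:mon}
There are a Nash equilibrium $x^*$ and a constant $m>0$ such that
\[
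\sum_i\langle p_i,x_i-x_i^*\rangle\ge m\|x-x^*\|^2
\]
for all $x\in\X$ and all $p_i\in\partial_iC_i(x)$.
\end{assumption}

Taking $p_i=0$ shows that $x^*$ is the only equilibrium.

\begin{lemma}\label{le:mon}
If the game is $m$-strongly monotone and has a Nash equilibrium, then Assumption~\ref{as:mon} holds.
\end{lemma}
\begin{proof}
Differentiating the subgradient inequality along the segment from $x_i$ to $x_i^*$ gives $\langle p_i,x_i-x_i^*\rangle\ge\langle\nabla_iC_i(x),x_i-x_i^*\rangle$. Sum over $i$, apply strong monotonicity, and use $\langle\nabla_iC_i(x^*),x_i-x_i^*\rangle\ge0$.
\end{proof}

The games of \cite{wang24} have the separable form $J_i=f_i(x_i,\xi_i)+g_i(x)$ and are strongly monotone by \cite[Lemma~1]{wang24}. They therefore satisfy our assumptions. The next example shows that our class is larger.

\noindent\textbf{Example.} Consider a Cournot duopoly with an uncertain demand slope, $J_i=x_i(\xi_i(x_1+x_2)-1)$ on $[0,1]^2$, where $\xi_i$ has any law on $[1,2]$. The noise multiplies $x_1x_2$, and the cost need not have a density. With $c_i=\CVaR_{\alpha_i}[\xi_i]\in[1,2]$, we have $\nabla_iC_i(x)=c_i(2x_i+x_{-i})-1$. The symmetric part of the Jacobian has diagonal entries $2c_i$ and off-diagonal entries $(c_1+c_2)/2$, so its eigenvalues are at least $1/2$. An equilibrium exists by \cite{rosen}. Hence both assumptions hold with $B=5$ and $m=1/2$, for all risk levels.

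\section{A Risk-Averse Learning Algorithm}\label{sec:alg}

\subsection{Algorithm Description}
We fix an agent and drop the index $i$ where no confusion can arise. To handle atoms, the agent attaches to each sample $\xi$ an independent variable $\omega$, uniform on $[0,1]$. From now on a sample is a pair $z=(\xi,\omega)$. We write $z'\succ_xz$ if $(J_i(x,\xi'),\omega')$ exceeds $(J_i(x,\xi),\omega)$ in lexicographic order, and define
\[
U_x(z)=\Prob_{z'}(z'\succ_xz),\qquad Y_x^*(z)=\one\{U_x(z)\le\alpha\}.
\]
For fixed $x$, the variable $U_x(z)$ is uniform on $[0,1]$, because $1-U_x(z)$ is the distributional transform of the cost \cite{rusch}. We call $Y_x^*(z)$ the true label of $z$. It indicates whether $z$ is in the tail. The first part of the next lemma is the usual CVaR gradient formula \cite{hong,wang24}, in a form that allows atoms.

\begin{lemma}\label{le:grad}
Under Assumption~\ref{as:cost}, the vector
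\[
G_i(x)=\alpha^{-1}\E\big[Y_x^*(z)\nabla_iJ_i(x,\xi)\big]
\]
belongs to $\partial_iC_i(x)$ and has norm at most $B$. If Assumption~\ref{as:mon} also holds, then $\|x_i-x_i^*\|\le B/m$ for all $x_i\in\X_i$.
\end{lemma}
\begin{proof}
Let $Q=Y_x^*/\alpha$, so that $0\le Q\le1/\alpha$ and $\E Q=1$. For every integrable $Z$ and every $\nu$,
\[
\E[QZ]=\nu+\E[Q(Z-\nu)]\le\nu+\alpha^{-1}\E[Z-\nu]_+.
\]
Hence $\E[QZ]\le\CVaR_\alpha[Z]$. Equality holds for $Z=J_i(x,\xi)$. This is clear if $\alpha=1$. Otherwise take $\nu=\VaR_\alpha[Z]$, and note that $Y_x^*=1$ when $Z>\nu$ and $Y_x^*=0$ when $Z<\nu$. By convexity,
\begin{align*}
C_i(x_i',x_{-i})&\ge\E[QJ_i(x_i',x_{-i},\xi)]\\
&\ge C_i(x)+\langle G_i(x),x_i'-x_i\rangle.
\end{align*}
Also $\|G_i(x)\|\le B\,\E Q=B$. Finally, Assumption~\ref{as:mon} at $(x_i,x_{-i}^*)$ with $p_j=G_j$ gives $m\|x_i-x_i^*\|^2\le B\|x_i-x_i^*\|$.
\end{proof}

The agent estimates the true label with a \emph{pool} $S=(z^1,\ldots,z^n)$ of stored samples. The rank of $z$ in the pool is
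\[
r_x(z,S)=\#\{k:z^k\succ_xz\}.
\]
Let $\Lambda$ be a standard logistic variable. Its distribution function is $\phi(\theta)=1/(1+e^{-\theta})$, and $\E\Lambda^2=\pi^2/3$. The \emph{noisy label} at scale $\sigma>0$ is
\begin{equation}\label{eq:label}
Y=\one\{r_x(z,S)\le\alpha n+\sigma\Lambda\}.
\end{equation}
Given the rank $r$, it equals one with probability $\phi((\alpha n-r)/\sigma)$.

Time is organized as follows. \emph{Round} $s\ge1$ consists of episodes $2s-1$ and $2s$, in both of which the agents play the same joint action $\bar x_s$. The first sample of a round is stored, and the second is the \emph{test sample} $z_s=(\xi_s,\omega_s)$. For $M=1,2,4,\ldots$, \emph{epoch} $M$ consists of the rounds $M<s\le2M$. The agent is \emph{active} in epoch $M$ if $\alpha M\ge2^{12}$. In all other rounds, including round~1, it sets $g_{i,s}=0$.

An active agent uses levels $\ell=0,\ldots,L$, where $L=\lfloor\log_{64}(\alpha M)\rfloor-2\ge0$, with parameters
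\begin{equation}\label{eq:par}
\begin{aligned}
n_\ell&=M/2^{\ell+2},&q_\ell&=8^{\ell-L},\\
\delta_\ell&=4^\ell/8^L,&\sigma_\ell&=\delta_\ell\,\alpha n_\ell.
\end{aligned}
\end{equation}
The $n_\ell$ are integers whose sum is less than $M/2$. The pools $S_0,\ldots,S_L$ are consecutive disjoint blocks, of sizes $n_0,\ldots,n_L$, of the samples stored in rounds $M/2<s\le M$. None of these samples has been used before the epoch starts.

In round $s$, let $Y_\ell$ be the noisy label \eqref{eq:label} of $z_s$ at $\bar x_s$, with pool $S_\ell$, scale $\sigma_\ell$ and a new logistic variable $\Lambda_{\ell,s}$. The agent draws $\zeta_s$ uniformly from $[0,1]$ and forms
\begin{align}
w_s&=Y_L+\sum_{\ell=0}^{L-1}\frac{\one\{\zeta_s\le q_\ell\}}{q_\ell}(Y_\ell-Y_{\ell+1}),\label{eq:w}\\
g_{i,s}&=\frac{w_s}{\alpha}\nabla_iJ_i(\bar x_s,\xi_s).\label{eq:g}
\end{align}
All auxiliary random variables are independent of each other and of the samples. The action is updated by the projected step
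\begin{equation}\label{eq:upd}
\bar x_{i,s+1}=\mathcal{P}_{\X_i}(\bar x_{i,s}-\eta_sg_{i,s}),\quad\eta_s=\frac{2}{m(s+1)}.
\end{equation}

\begin{algorithm}[t]
\caption{Learning with reusable pools (agent $i$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bar x_{i,1}\in\X_i$, risk level $\alpha_i$, constant $m$.
\FOR{round $s=1,2,\ldots$}
\STATE Play $\bar x_{i,s}$, draw a sample and store it
\STATE Play $\bar x_{i,s}$ again and draw the test sample $z_s$
\IF{the agent is active}
\STATE At the start of an epoch, form the pools by \eqref{eq:par}
\STATE Draw $\zeta_s$ and compute $Y_\ell$ for all $\ell$ with $\zeta_s\le q_\ell$
\STATE Compute $g_{i,s}$ by \eqref{eq:w} and \eqref{eq:g}
\ELSE
\STATE Set $g_{i,s}=0$
\ENDIF
\STATE Update the action by \eqref{eq:upd}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is summarized in Algorithm~\ref{alg}. Since $q_\ell$ increases to $q_L=1$, the weight $w_s$ involves $Y_\ell$ only when $\zeta_s\le q_\ell$. So the most accurate pool $S_0$ is consulted rarely, although the mean of $w_s$ over $\zeta_s$ is exactly $Y_0$. Round $s$ requires at most one gradient evaluation and $s$ cost evaluations per agent.

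\subsection{Convergence Analysis}
For a given action $x$ and pool $S$, we measure the error of the noisy label \eqref{eq:label} by
\[
\varepsilon_\sigma(x,S)=\alpha^{-1}\,\Prob_{z,\Lambda}\big(Y\ne Y_x^*(z)\big),
\]
where $z$ and $\Lambda$ are new independent draws. We also use the convex increasing function
\[
H(v)=\frac{v^2}{1+v},\qquad v\ge0.
\]
Its linear growth at infinity is what lets us obtain the factor $1/\alpha$ instead of $1/\alpha^2$. The first step bounds the error at an action that may depend on the pool.

\begin{lemma}\label{le:gen}
Let $S$ consist of $n$ independent samples and let $\kappa=\alpha n$. For any random $X\in\X$ with $I(X;S)\le I$ and any $\sigma>0$,
\[
\E H\big(\varepsilon_\sigma(X,S)\big)\le\frac{4\pi^2\sigma^2}{3\kappa^2}+\frac{16(I+\ln3)}{\kappa}.
\]
\end{lemma}
\begin{proof}
Fix $x$ and $S$, and let $K(u)=\#\{k:U_x(z^k)<u\}$. The function $U_x$ is nonincreasing along $\succ_x$, and $U_x(z)$ has no atoms. Hence $r_x(z,S)=K(U_x(z))$ for almost every $z$. For $\beta\in\mathbb{R}$, the set $\{u\in[0,1]:K(u)\le\kappa+\beta\}$ is either empty or an interval starting at $0$. Let $\tau_\beta$ be its length, and put $v_\beta(x,S)=|\tau_\beta-\alpha|/\alpha$. Since $U_x(z)$ is uniform,
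\begin{equation}\label{eq:mix}
\varepsilon_\sigma(x,S)=\E_\Lambda\,v_{\sigma\Lambda}(x,S).
\end{equation}

Now keep $x$ and $\beta$ fixed and let $S$ be random, so that $K(u)$ is binomial with mean $nu$. Let $v>0$ satisfy $v\ge2|\beta|/\kappa$. If $\tau_\beta>\alpha(1+v)$, then $\alpha(1+v)<1$ and $K(\alpha(1+v))\le\kappa(1+v/2)$. By the Chernoff bound, this has probability at most
\[
\exp\Big(-\frac{(\kappa v/2)^2}{2\kappa(1+v)}\Big)=e^{-\kappa H(v)/8}.
\]
If $\tau_\beta<\alpha(1-v)$, then $v<1$ and $K(\alpha(1-v))>\kappa(1-v/2)$. By Bernstein's inequality, this has probability at most
\[
\exp\Big(-\frac{(\kappa v/2)^2}{2\kappa(1-v)+\kappa v/3}\Big)\le e^{-\kappa H(v)/8}.
\]
Therefore
\[
Z(x,S)=\kappa\big[H(v_\beta(x,S))-H(2|\beta|/\kappa)\big]_+
\]
satisfies $\Prob(Z(x,S)>y)\le2e^{-y/8}$ for $y>0$. Integrating this tail gives $\E e^{Z(x,S)/16}\le3$ for every $x$. Applying \eqref{eq:dv} with $f=Z/16$ and using $H(v)\le v^2$, we get
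\[
\E H(v_\beta(X,S))\le\frac{4\beta^2}{\kappa^2}+\frac{16(I+\ln3)}{\kappa}.
\]
Average over $\beta=\sigma\Lambda$, and apply Jensen's inequality to \eqref{eq:mix}.
\end{proof}

The next lemma is the central step. A noisy label reveals information about the pool mainly when the rank is near $\alpha n$, which is also when the label is likely to be wrong. The information is thus bounded by the error, and Lemma~\ref{le:gen} bounds the error by the information. Solving the two inequalities shows that pool $\ell$ keeps its nominal accuracy $\delta_\ell$ throughout the epoch.

\begin{lemma}\label{le:reuse}
In every round $s$ in which the agent is active, and for every level $\ell$,
\[
\E H\big(\varepsilon_{\sigma_\ell}(\bar x_s,S_\ell)\big)\le32\delta_\ell^2,\qquad
\E\,\varepsilon_{\sigma_\ell}(\bar x_s,S_\ell)\le65\delta_\ell.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reuse}.
\end{proof}

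We can now bound the bias and the second moment of the gradient estimate. Let $\mathcal{F}_s$ be generated by all samples and auxiliary variables of the rounds before $s$. It determines $\bar x_s$ and the current pools. Put $\mu_i(s)=\min\{s,1/\alpha_i\}$.

\begin{lemma}\label{le:est}
Under Assumption~\ref{as:cost}, for all $i$ and $s$ there is an $\mathcal{F}_s$-measurable $v_{i,s}\ge0$ such that
\begin{gather*}
\big\|\E[g_{i,s}\mid\mathcal{F}_s]-G_i(\bar x_s)\big\|\le Bv_{i,s},\\
s\,\E H(v_{i,s})\le2^{24}\mu_i(s),\qquad\E\|g_{i,s}\|^2\le2^{13}B^2\mu_i(s).
\end{gather*}
\end{lemma}
\begin{proof}
If the agent is inactive, then $g_{i,s}=0$ and $s\le2^{13}/\alpha$. The claims hold with $v_{i,s}=1$.

Suppose the agent is active, so that $\mu_i(s)=1/\alpha$. Averaging \eqref{eq:w} over $\zeta_s$ gives $Y_0$. Writing $Y^*=Y_{\bar x_s}^*(z_s)$, the bias is therefore
\[
\alpha^{-1}\E\big[(Y_0-Y^*)\nabla_iJ_i(\bar x_s,\xi_s)\mid\mathcal{F}_s\big],
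\]
and we may take $v_{i,s}=\varepsilon_{\sigma_0}(\bar x_s,S_0)$. Since $\alpha M<64^{L+3}$ and $s\le2M$, we have $\delta_0^2=64^{-L}\le2^{19}/(\alpha s)$. Lemma~\ref{le:reuse} gives the bound on $\E H(v_{i,s})$.

The same lemma gives $\Prob(Y_\ell\ne Y^*)\le65\alpha\delta_\ell$. As $\delta_L\le1$ and $\delta_{\ell+1}=4\delta_\ell$, it follows that
\[
\E Y_L^2\le66\alpha,\qquad\Prob(Y_\ell\ne Y_{\ell+1})\le325\alpha\delta_\ell.
\]
The $\ell$-th summand of \eqref{eq:w} thus has second moment at most $325\alpha\delta_\ell/q_\ell=325\alpha2^{-\ell}$. By Minkowski's inequality,
\[
\sqrt{\E w_s^2}\le\sqrt\alpha\Big(\sqrt{66}+\frac{\sqrt{325}}{1-2^{-1/2}}\Big)\le70\sqrt\alpha.
\]
Hence $\E\|g_{i,s}\|^2\le4900B^2/\alpha\le2^{13}B^2/\alpha$.
\end{proof}

Our main result concerns the action $x_t=\bar x_{\lceil t/2\rceil}$ played at episode $t$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cost} and \ref{as:mon} hold, and let $c_0=2^{30}$. For every $t\ge1$, Algorithm~\ref{alg} satisfies
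\begin{equation}\label{eq:main}
\E\|x_t-x^*\|^2\le\frac{c_0B^2}{m^2}\sum_{i=1}^N\frac{1}{1+\alpha_it}\le\frac{c_0B^2S_1(\alpha)}{m^2t}.
\end{equation}
Moreover, for every $T\ge1$,
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\E\|x_t-x^*\|^2\le\frac{c_0B^2}{m^2}\sum_{i=1}^N\frac{\ln(1+\alpha_iT)}{\alpha_iT}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The bound \eqref{eq:avg} concerns the same quantity as \eqref{eq:old}, and replaces it by $\mathcal{O}(S_1(\alpha)\ln(1+T)/T)$. The algorithm does not need to know $T$, $B$ or the diameter of $\X$. Unlike the method of \cite{wang24}, it needs a positive lower bound on the monotonicity constant, which then plays the role of $m$. The constant $c_0$ is large, and we have not optimized it.

If the samples of different agents within an episode are dependent, the agents can treat $N$ consecutive episodes as one, with agent $i$ keeping only its $i$-th sample. The retained samples are independent, so \eqref{eq:main} holds with $\lceil t/N\rceil$ in place of $t$ on the right.

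A high-probability bound follows from the standard selection rule of \cite{ny,hsu}. The agents can apply this rule because they observe the joint actions.

\begin{corollary}\label{co:hp}
Let Assumptions~\ref{as:cost} and \ref{as:mon} hold. Let $\gamma\in(0,1)$, $R=\lceil8\ln(1/\gamma)\rceil$ and $T>R$. The agents can choose $x_T$ so that, with probability at least $1-\gamma$,
\[
\|x_T-x^*\|^2\le\frac{144\,c_0B^2S_1(\alpha)R}{m^2T}.
\]
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} independently $R$ times, for $\tau=\lfloor(T-1)/R\rfloor\ge T/(4R)$ episodes each. Call the last action of each run a candidate. For each candidate, find the smallest closed ball centered at it that contains more than $R/2$ candidates. Let $x_T$ be the first candidate with the smallest such radius.

Put $b^2=c_0B^2S_1(\alpha)/(m^2\tau)$, and call a candidate good if it is within $2b$ of $x^*$. By \eqref{eq:main} and Markov's inequality, each candidate is good with probability at least $3/4$. By Hoeffding's inequality, more than $R/2$ are good with probability at least $1-e^{-R/8}\ge1-\gamma$. In that case every good candidate has radius at most $4b$, and hence so does $x_T$. The ball of $x_T$ contains a good candidate, so $\|x_T-x^*\|\le6b$.
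\end{proof}

\section{A Lower Bound}\label{sec:lower}
We now show that Theorem~\ref{th:main} is optimal. As in the single-agent lower bound of \cite{levy}, the idea is to make a sample informative only with probability of order $\alpha_i$. We arrange the costs so that they also meet the separability and density conditions of \cite{wang24}.

Fix $N$, $B$, $m$ and the risk levels, and let $\X_i=[-\frac{B}{2m},\frac{B}{2m}]$. For $\theta\in[-\frac12,\frac12]^N$, let $\xi_i=(u_i,e_i)$, where $u_i$ is uniform on $[0,1]$ and $e_i\in\{-1,1\}$ satisfies
\[
\E[e_i\mid u_i]=\theta_i\one\{u_i>1-\alpha_i\}.
\]
With $A_i=2B^2/(m\alpha_i)$, define
\begin{equation}\label{eq:hard}
\begin{aligned}
J_i(x,\xi_i)&=\frac m2x_i^2+A_iu_i+\frac B2x_ie_ih_i(u_i),\\
h_i(u)&=\sin^2\Big(\frac{\pi(1-u)}{\alpha_i}\Big)\one\{u>1-\alpha_i\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:lower}
The games \eqref{eq:hard} satisfy Assumptions~\ref{as:cost} and \ref{as:mon}. Their costs are separable and have densities that are continuous on their range and lie between $2/(3A_i)$ and $2/A_i$ there. Consider any algorithm in which $x_t$ is a possibly randomized function of all agents' samples from episodes before $t$.

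(a) For every $t\ge1$ and $T\ge1$,
\begin{gather*}
\sup_\theta\E\|x_t-x^*\|^2\ge\frac{B^2}{640m^2}\sum_{i}\frac{1}{1+\alpha_it},\\
\sup_\theta\frac1T\sum_{t=1}^T\E\|x_t-x^*\|^2\ge\frac{B^2}{640m^2}\sum_{i}\frac{\ln(1+\alpha_iT)}{\alpha_iT}.
\end{gather*}

(b) For every $T\ge1$ and $\gamma\in(0,1/4)$, there is a $\theta$ such that, with probability at least $\gamma$,
\[
\|x_T-x^*\|^2\ge\frac{B^2}{16m^2}\min\Big\{\frac14,\frac{\ln(1/(4\gamma))}{3T\min_i\alpha_i}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (a) matches both \eqref{eq:main} and \eqref{eq:avg} up to a universal constant, for all $N$, $B$, $m$, risk levels and horizons. In particular, the logarithm in the time average is necessary. Part (b) shows that the factor $\ln(1/\gamma)$ in Corollary~\ref{co:hp} is also necessary. For $\gamma\le1/8$ and large $T$, that corollary is optimal up to a factor of order $N$.

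\section{Conclusion}\label{sec:concl}
We showed that the minimax mean squared error of learning the equilibrium of a strongly monotone CVaR game is of order $B^2m^{-2}\sum_i(1+\alpha_it)^{-1}$. The rate is attained by a multilevel estimator that reuses samples through noisy comparisons. Separability and density bounds are not needed, and assuming them does not improve the worst-case rate. Our results are theoretical, and a practical implementation would need smaller constants. It also remains open whether the factor $N$ lost when the agents' samples are dependent can be avoided.

\appendix

\subsection{Proof of Lemma~\ref{le:reuse}}\label{app:reuse}
Fix the agent $i$, an epoch $M$ in which it is active, and a level $\ell$. We drop the index $\ell$ from $S$, $n$, $q$, $\delta$ and $\sigma$. Put
\[
\kappa=\alpha n,\quad a=\delta^2\kappa=\sigma^2/\kappa,\quad\rho=\alpha M/64^L\ge2^{12}.
\]
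From \eqref{eq:par}, we have $\delta\le1$, $a=8^\ell\rho/4$ and $q\delta\alpha M=32^\ell\rho$. Since $\sigma=a/\delta=\delta\kappa$, it follows that
\begin{equation}\label{eq:facts}
a\ge2^{10},\quad2\le\sigma\le\kappa,\quad\frac{2q\delta\alpha M}{a^2}=\frac{32}{2^\ell\rho}\le\frac1{128}.
\end{equation}

\emph{Step 1: How the pool affects the actions.}
For $M<s\le2M$, let $\chi_s=\one\{\zeta_s\le q\}$, and let $O_s$ be the product of $\chi_s$ and the label $Y_\ell$ of round $s$. Write $O=(O_s)_s$. Let $W$ collect all samples and auxiliary variables of all agents up to round $2M$, except for $S$ and agent $i$'s variables $\Lambda_{\ell,s}$ in this epoch. Then $W$ is independent of $S$.

The pool $S$ is unused before the epoch, and it enters \eqref{eq:w} only through $O$. By induction on $s$, the joint action $\bar x_s$ is a function of $W$ and $(O_{s'})_{s'<s}$. Hence, for every round $s$ of the epoch,
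\begin{equation}\label{eq:I}
I(\bar x_s;S)\le I:=I(S;O\mid W)\le M\ln2.
\end{equation}

\emph{Step 2: Leaving one sample out.}
This step follows the method of \cite{feldman}. Write $S=(z^1,\ldots,z^n)$, and let $S^{-k}$ omit $z^k$. The $z^k$ are independent given $W$, so the chain rule gives
\begin{align*}
I&=\sum_kI(z^k;O\mid W,z^1,\ldots,z^{k-1})\\
&\le\sum_kI(z^k;O,z^{k+1},\ldots,z^n\mid W,z^1,\ldots,z^{k-1})\\
&=\sum_kI(z^k;O\mid W,S^{-k}).
\end{align*}
Let $Q^k$ be the law of $O$, given $(W,S^{-k})$, for the modified algorithm that ignores $z^k$ when computing ranks in $S$ and keeps the same $\kappa$ and $\sigma$. By \eqref{eq:var},
\[
I\le\sum_k\E\,\KL(P_{O\mid W,S}\,\|\,Q^k).
\]

Given $W$ and the same earlier values of $O$, the two algorithms play the same $\bar x_s$. Put $r_s=r_{\bar x_s}(z_s,S)$ and $\theta_s=(\kappa-r_s)/\sigma$. Under $P_{O\mid W,S}$, the next value $O_s$ is Bernoulli with mean $\chi_s\phi(\theta_s)$. Under $Q^k$, the mean is $\chi_s\phi(\theta_s+1/\sigma)$ if $z^k\succ_{\bar x_s}z_s$, and is unchanged otherwise. Exactly $r_s$ indices $k$ are of the first kind. The chain rule for relative entropy therefore gives
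\begin{equation}\label{eq:loo}
I\le\sum_{s=M+1}^{2M}\E\Big[\chi_sr_s\,\kl\big(\phi(\theta_s),\phi(\theta_s+1/\sigma)\big)\Big],
\end{equation}
where the expectation refers to the original algorithm.

\emph{Step 3: Bounding the information by the error.}
Let $\psi(\theta)=\ln(1+e^\theta)$. Then $\psi''(\theta)\le e^{-|\theta|}$ and
\[
\kl(\phi(\theta),\phi(\theta'))=\psi(\theta')-\psi(\theta)-\psi'(\theta)(\theta'-\theta).
\]
By Taylor's theorem and $\sigma\ge2$,
\[
\kl\big(\phi(\theta),\phi(\theta+1/\sigma)\big)\le\frac{e^{1/2}e^{-|\theta|}}{2\sigma^2}.
\]
Since $\sigma\le\kappa$, we have $r_s\le\kappa(1+|\theta_s|)$. Also, for $y\ge0$, we have $(1+y)e^{-y/2}\le2e^{-1/2}$ and $e^{-y/2}\le2\phi(-y/2)$. Combining these bounds,
\[
r_s\,\kl\big(\phi(\theta_s),\phi(\theta_s+1/\sigma)\big)\le\frac2a\,\phi(-|\theta_s|/2).
\]

A noisy label at scale $2\sigma$ takes each of its two values with probability at least $\phi(-|\theta_s|/2)$. It thus differs from the true label with at least this probability. As $z_s$ is independent of $(\bar x_s,S)$,
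\[
\E\big[\phi(-|\theta_s|/2)\mid\bar x_s,S\big]\le\alpha\,\varepsilon_{2\sigma}(\bar x_s,S).
\]
Finally, $\chi_s$ has mean $q$ and is independent of $(\bar x_s,S,z_s)$. Hence \eqref{eq:loo} yields
\begin{equation}\label{eq:IE}
I\le\frac{2q\alpha M}{a}\max_s\E\,\varepsilon_{2\sigma}(\bar x_s,S).
\end{equation}

\emph{Step 4: Solving the two inequalities.}
We have $\sigma/\kappa=\delta$ and $1/\kappa=\delta^2/a$, with $a\ge2^{10}$. By \eqref{eq:I} and Lemma~\ref{le:gen} at scale $2\sigma$,
\[
\E H\big(\varepsilon_{2\sigma}(\bar x_s,S)\big)\le\delta^2(53+16I/a).
\]
For all $v\ge0$,
\begin{equation}\label{eq:lin}
v\le\delta+2H(v)/\delta,
\end{equation}
because $v=(1+1/v)H(v)\le2H(v)/\delta$ when $v>\delta$. Thus
\[
\E\,\varepsilon_{2\sigma}(\bar x_s,S)\le\delta(107+32I/a).
\]
Substituting into \eqref{eq:IE} and using \eqref{eq:facts}, we obtain
\[
\frac Ia\le\frac{107+32I/a}{128}.
\]
Since $I$ is finite, $I/a\le107/96$. Lemma~\ref{le:gen} at scale $\sigma$ now gives
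\[
\E H\big(\varepsilon_\sigma(\bar x_s,S)\big)\le\delta^2\Big(\frac{4\pi^2}{3}+\frac{107}{6}+\frac{\ln3}{64}\Big)\le32\delta^2.
\]
By \eqref{eq:lin}, $\E\,\varepsilon_\sigma(\bar x_s,S)\le65\delta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
For $p\in[0,1]$ and $v\ge0$,
\begin{equation}\label{eq:young}
pv\le p^2/2+2H(v).
\end{equation}
Indeed, if $v\le1$, then $pv\le p^2/2+v^2/2$ and $v^2/2\le H(v)$. If $v>1$, then $pv\le v\le2H(v)$.

By Lemma~\ref{le:grad}, we may take $p=m\|\bar x_{i,s}-x_i^*\|/B$ in \eqref{eq:young}. This gives
\[
2Bv_{i,s}\|\bar x_{i,s}-x_i^*\|\le m\|\bar x_{i,s}-x_i^*\|^2+\frac{4B^2}{m}H(v_{i,s}).
\]
Combining this with Lemma~\ref{le:est}, and with Assumption~\ref{as:mon} for $p_i=G_i(\bar x_s)$, we get
\begin{multline*}
2\sum_i\big\langle\E[g_{i,s}\mid\mathcal{F}_s],\bar x_{i,s}-x_i^*\big\rangle\\
\ge m\|\bar x_s-x^*\|^2-\frac{4B^2}{m}\sum_iH(v_{i,s}).
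\end{multline*}
Let $D_s=\E\|\bar x_s-x^*\|^2$. Since projections are nonexpansive,
\begin{multline*}
D_{s+1}\le(1-m\eta_s)D_s+\frac{4\eta_sB^2}{m}\sum_i\E H(v_{i,s})\\
+\eta_s^2\sum_i\E\|g_{i,s}\|^2.
\end{multline*}
Multiply by $s(s+1)$, and use $1-m\eta_s=(s-1)/(s+1)$ and Lemma~\ref{le:est}. As $8\cdot2^{24}+4\cdot2^{13}\le2^{28}$,
\[
s(s+1)D_{s+1}\le(s-1)sD_s+\frac{2^{28}B^2}{m^2}\sum_i\mu_i(s).
\]
Each $\mu_i$ is nondecreasing, so summing over the rounds gives, for $s\ge2$,
\[
D_s\le\frac{2^{28}B^2}{m^2}\sum_i\min\Big\{1,\frac1{\alpha_is}\Big\}.
\]
This also holds for $s=1$, since $D_1\le NB^2/m^2$ by Lemma~\ref{le:grad}. Take $s=\lceil t/2\rceil$ and use $\min\{1,2/y\}\le3/(1+y)$ for $y>0$ to obtain \eqref{eq:main}. The bound \eqref{eq:avg} then follows from
\[
\sum_{t=1}^T\frac1{1+\alpha_it}\le\int_0^T\frac{dy}{1+\alpha_iy}=\frac{\ln(1+\alpha_iT)}{\alpha_i}.
\]
This completes the proof. \hfill$\square$

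\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\emph{Properties of the games.}
The cost \eqref{eq:hard} is separable and convex in $x_i$, and $|\nabla_iJ_i|\le m|x_i|+B/2\le B$. The function $h_i$ is continuously differentiable on $[0,1]$, with $|h_i'|\le\pi/\alpha_i$. For fixed $x_i$ and $e_i$, consider the map
\[
u\mapsto A_iu+\tfrac B2x_ie_ih_i(u).
\]
Its derivative lies in $[A_i/2,3A_i/2]$. It maps $[0,1]$ onto $[0,A_i]$ and sends $1-\alpha_i$ to $A_i(1-\alpha_i)$, where its derivative equals $A_i$. A change of variables, separately for each value of $e_i$, gives the stated properties of the density.

It also follows that the upper $\alpha_i$-tail of the cost is the event $\{u_i>1-\alpha_i\}$, for every $x$. The average of $h_i$ on this event is $1/2$, so
\[
C_i(x)=\frac m2x_i^2+A_i\Big(1-\frac{\alpha_i}2\Big)+\frac B4\theta_ix_i.
\]
This game is $m$-strongly monotone, with equilibrium $x_i^*=-B\theta_i/(4m)$.

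\emph{Part (a).}
We use the van Trees inequality \cite{gill}. For a regular one-parameter model and an absolutely continuous prior density that vanishes at the ends of its interval, it states that every estimator has Bayes mean squared error at least $1/(\mathcal{I}_{\rm data}+\mathcal{I}_{\rm prior})$. Here $\mathcal{I}_{\rm data}$ is the prior mean of the Fisher information of the data, and $\mathcal{I}_{\rm prior}$ is the Fisher information of the prior.

Draw the $\theta_i$ independently from the density $2\cos^2(\pi\theta_i)$ on $[-\frac12,\frac12]$, for which $\mathcal{I}_{\rm prior}=4\pi^2$. One sample of agent $i$ has Fisher information $\alpha_i/(1-\theta_i^2)\le4\alpha_i/3$. The other agents' samples and the algorithm's randomization are independent of $\theta_i$ and of agent $i$'s samples, so we may condition on them. Applying the inequality to the estimator $-4mx_{i,t}/B$ gives
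\begin{align*}
\E|x_{i,t}-x_i^*|^2&\ge\frac{B^2}{16m^2\big(\frac43\alpha_i(t-1)+4\pi^2\big)}\\
&\ge\frac{B^2}{640m^2(1+\alpha_i(t-1))},
\end{align*}
where the expectation includes the prior. Summing over $i$ proves the first claim. The prior does not depend on $t$, so we may also sum over $t$. The second claim then follows from
\[
\sum_{t=1}^T\frac{1}{1+\alpha_i(t-1)}\ge\frac{\ln(1+\alpha_iT)}{\alpha_i}.
\]

\emph{Part (b).}
Let agent $j$ have the smallest risk level, and set
\[
\vartheta^2=\min\Big\{\frac14,\frac{\ln(1/(4\gamma))}{3\alpha_jT}\Big\},\qquad\vartheta>0.
\]
Let $P_\pm$ be the laws of the data when $\theta_j=\pm\vartheta$ and all other coordinates of $\theta$ are zero. Then
\[
\KL(P_+\|P_-)\le T\alpha_j\vartheta\ln\frac{1+\vartheta}{1-\vartheta}\le3T\alpha_j\vartheta^2\le\ln\frac1{4\gamma}.
\]
The Bretagnolle--Huber inequality \cite{tsybakov} states that $P_+(E)+P_-(E^c)\ge\frac12e^{-\KL(P_+\|P_-)}$ for every event $E$. Take $E=\{x_{j,T}\ge0\}$. The right side is at least $2\gamma$, so under one of the two laws we have $|x_{j,T}-x_j^*|\ge B\vartheta/(4m)$ with probability at least $\gamma$. \hfill$\square$

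\end{document}
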